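# A Short Proof of the Observability Criterion for Uniform State Consensus of Neutrally Stable Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the consensus criterion of Zhang, Chen and Gu for neutrally stable discrete-time multi-agent systems (MASs) over time-varying digraphs, keeping their feedback gain and their Laplacian inequality. Their 2017 preprint asserts that state consensus is equivalent to weak uniform observability. A two-agent example shows that this statement fails in both directions. We prove the corrected criterion: consensus that is uniform in the initial time, or equivalently exponential, holds exactly under strong uniform observability. One energy inequality and compactness give both directions at once. For finitely many weighted graphs, weak uniform observability is enough, and for periodic graphs the original statement holds unchanged. Their sufficient condition for neutrally unstable MASs, which assumes a Riccati gain and an excitation inequality, follows from a similar energy calculation.

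**Index Terms.** Multi-agent systems, uniform consensus, time-varying graph, observability gramian

## I. Introduction

Consensus over changing graphs was first understood for single integrators [1]. For neutrally stable discrete-time agents, Tuna [2] treated fixed graphs, and Huang [3] treated switching digraphs under a dwell-time condition and a Laplacian inequality. Lee, Xia, Su and Huang [4] approached switching digraphs through a generalized Krasovskii–LaSalle theorem. Zhang, Chen and Gu [5] kept Huang's inequality, allowed arbitrary time variation, and proposed an observability criterion. Their argument passes through positive realness, a loop transformation, an $\mathcal H_\infty$ norm computation and the small gain theorem.

The classical route to such criteria combines a time-varying Lyapunov lemma with the invariance of uniform observability or detectability under output injection [7], [8]. Anderson, Shi and Trumpf [9] obtained a short consensus proof for continuous-time integrators by quoting that theory. The work in this route lies in estimating the closed-loop gramian in terms of the open-loop one.

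Our aim is a proof that needs neither frequency-domain tools nor such an estimate. The Laplacian inequality confines the admissible windows of graphs to a compact set. On that set, the observability margin and the contraction margin are continuous functions with the same zeros. Hence one stays away from zero exactly when the other does.

The statement needs a correction first: **Theorem 1 of [5] is false as printed, in both directions.** There are eight possible implications between weak or strong uniform observability on one side, and plain or uniform consensus on the other. Under the hypotheses of [5], our Theorem 1 gives four of them, and Example 1 refutes the other four. Corollary 1 recovers the printed statement for periodic graphs, and its sufficiency part for finitely many weighted graphs. These comments concern the preprint [5]. The abstract of the journal version [6] drops the word "weak"; we have not examined the full texts of [4] and [6].

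Section II sets up the problem. Section III proves the criterion for neutrally stable agents, Section IV proves Theorem 2 of [5] for neutrally unstable agents, and Section V concludes. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. For $N$ agents we write $\widehat A=I_{N-1}\otimes A$, and likewise $\widehat B,\widehat F,\widehat X$. For $X>0$ we put $\|\xi\|_X^2=\xi'\widehat X\xi$, and use $\|\cdot\|_X$ also for the induced matrix norm. Finally, $L_m=L\otimes I_m$.

## II. Problem Formulation

Consider $N\ge2$ agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,\quad u_i(k)\in\mathbb R^m, \tag{1}$$

coupled by the protocol

$$u_i(k)=-\mu F\sum_{j=1}^N a_{i,j}(k)\,[x_i(k)-x_j(k)],\qquad a_{i,j}(k)\ge0. \tag{2}$$

The Laplacian $\mathcal L(k)$ has off-diagonal entries $-a_{i,j}(k)$ and zero row sums. The standing assumptions are those of [5].

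**Assumption (A).** $(A,B)$ is reachable, and every eigenvalue of $A$ has modulus one.

**Assumption (L).** There is a constant $\overline\mu>\mu>0$ such that

$$\mathcal L(k)+\mathcal L(k)'\ge\overline\mu\,\mathcal L(k)'\mathcal L(k)\qquad\forall k\ge0. \tag{3}$$

Let the columns of $\widehat V\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of the vectors with zero sum. Set

$$\widehat x(k)=(\widehat V'\otimes I_n)\,\mathrm{vec}\{x_1(k),\dots,x_N(k)\},\qquad \widehat{\mathcal L}(k)=\widehat V'\mathcal L(k)\widehat V.$$

Then $\|\widehat x(k)\|^2$ is the sum of the squared distances of the agents from their mean. Zero row sums give $\widehat V'\mathcal L(k)=\widehat{\mathcal L}(k)\widehat V'$, so

$$\widehat x(k+1)=M(\widehat{\mathcal L}(k))\,\widehat x(k),\qquad M(L):=\widehat A-\mu\widehat BL_m\widehat F. \tag{4}$$

Let $\Phi(k+t,k)$ be the transition matrix of (4) from time $k$ to time $k+t$.

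**Definition 1.** The MAS achieves *state consensus* if $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial states, that is, if $\Phi(t,0)\to0$. The consensus is *uniform* if $\sup_{k\ge0}\|\Phi(k+t,k)\|\to0$ as $t\to\infty$. It is *exponential* if there are $\beta>0$ and $\rho\in(0,1)$ such that $\|\Phi(k+t,k)\|\le\beta\rho^t$ for all $k,t\ge0$.

**Remark 1.** Multiply (3) by $\widehat V'$ on the left and $\widehat V$ on the right, and use $\widehat V\widehat V'\le I$. This shows that every $\widehat{\mathcal L}(k)$ belongs to

$$\mathcal K:=\{L\in\mathbb R^{(N-1)\times(N-1)}: L+L'\ge\overline\mu L'L\}=\{L:\|I-\overline\mu L\|\le1\}. \tag{5}$$

This set is a closed ball, hence compact. Put $c:=\mu(\overline\mu-\mu)>0$. For $L\in\mathcal K$, any vector $y$, and $u=-\mu L_my$, we have

$$2u'y+\|u\|^2=-\mu\,y'(L_m+L_m')y+\mu^2\|L_my\|^2\le-c\,\|L_my\|^2. \tag{6}$$

**Definition 2.** For integers $k\ge0$ and $T>0$, let

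$$O(k,T):=\sum_{j=k}^{k+T}(\widehat A^j)'\widehat F'\widehat{\mathcal L}_m(j)'\widehat{\mathcal L}_m(j)\widehat F\widehat A^j. \tag{7}$$

The pair $\{\widehat{\mathcal L}_m(k)\widehat F,\widehat A\}$ is *weakly uniformly observable* if there is a $T$ with $O(k,T)>0$ for all $k$. It is *strongly uniformly observable* if there are $T$ and $\varepsilon_{\rm o}>0$ with $O(k,T)\ge\varepsilon_{\rm o}I$ for all $k$.

These are Definitions 2 and 2′ of [5].

## III. Neutrally Stable MAS

In this section the eigenvalues of $A$ are semi-simple. The gain is that of [5]: take any $X>0$ and $F$ with

$$A'XA=X,\qquad B'XB\le I,\qquad F=B'XA. \tag{8}$$

Such an $X$ exists. Indeed, $SAS^{-1}$ is orthogonal for some real invertible $S$, and a small positive multiple of $S'S$ will do. By (8), $\widehat A$ is an isometry for $\|\cdot\|_X$.

**Lemma 1.** *Under (8), every $L\in\mathcal K$ and every vector $\xi$ satisfy*

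$$\|M(L)\xi\|_X^2\le\|\xi\|_X^2-c\,\|L_m\widehat F\xi\|^2. \tag{9}$$

*Proof:* Put $y=\widehat F\xi$ and $u=-\mu L_my$, so that $M(L)\xi=\widehat A\xi+\widehat Bu$. By (8),

$$\|\widehat A\xi+\widehat Bu\|_X^2=\|\xi\|_X^2+2u'y+u'\widehat B'\widehat X\widehat Bu\le\|\xi\|_X^2+2u'y+\|u\|^2.$$

Now apply (6). $\Box$

We can now prove the corrected form of [5, Theorem 1].

**Theorem 1.** *Let Assumptions (A) and (L) hold, let the eigenvalues of $A$ be semi-simple, and let $F$ be given by (8). The following are equivalent:*

*(i) the pair $\{\widehat{\mathcal L}_m(k)\widehat F,\widehat A\}$ is strongly uniformly observable;*

*(ii) the MAS achieves uniform state consensus;*

*(iii) the MAS achieves exponential state consensus.*

*Proof:* Fix $T>0$. For a window $w=(L^{(0)},\dots,L^{(T)})$ in the compact set $\mathcal K^{T+1}$, define the observability and contraction margins

$$g(w)=\min_{\|\xi\|_X=1}\sum_{j=0}^T\|L^{(j)}_m\widehat F\widehat A^j\xi\|^2,\qquad d(w)=1-\|M(L^{(T)})\cdots M(L^{(0)})\|_X.$$

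Both are continuous and nonnegative, the second by (9).

*The two functions have the same zeros.* Given $\xi_0$ with $\|\xi_0\|_X=1$, put $\xi_{j+1}=M(L^{(j)})\xi_j$ for $0\le j\le T$.

If $d(w)=0$, choose $\xi_0$ with $\|\xi_{T+1}\|_X=1$. Then (9) forces $L^{(j)}_m\widehat F\xi_j=0$ for every $j\le T$. So the feedback term in (4) vanishes throughout, $\xi_j=\widehat A^j\xi_0$, and $g(w)=0$.

If $g(w)=0$, choose $\xi_0$ with $L^{(j)}_m\widehat F\widehat A^j\xi_0=0$ for every $j\le T$. By induction $\xi_j=\widehat A^j\xi_0$ for $j\le T+1$. Hence $\|\xi_{T+1}\|_X=1$ and $d(w)=0$.

*Compactness.* Consider the actual windows $w_k=(\widehat{\mathcal L}(k),\dots,\widehat{\mathcal L}(k+T))$. Then

$$\inf_k g(w_k)>0\iff\inf_k d(w_k)>0, \tag{10}$$

because each side says that the compact closure of $\{w_k:k\ge0\}$ misses the common zero set.

*Conclusion.* The isometric substitution $\xi=\widehat A^k\eta$ gives $g(w_k)=\min_{\|\eta\|_X=1}\eta'O(k,T)\eta$. So (i) says that the left side of (10) holds for some $T$. Therefore (i) is equivalent to the existence of $T>0$ and $q\in(0,1)$ with

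$$\|\Phi(k+T+1,k)\|_X\le q\qquad\forall k\ge0. \tag{11}$$

By (9), no step increases the norm, so (11) gives $\|\Phi(k+t,k)\|_X\le q^{\lfloor t/(T+1)\rfloor}$ and hence (iii). Clearly (iii) implies (ii), and (ii) implies (11) for large $T$. $\Box$

**Remark 2.** The ingredients have precedents. Lemma 1 is the usual passivity calculation, the time-domain counterpart of the positive realness in [5]. The observation that a trajectory which loses no energy is unobserved underlies LaSalle's principle. Tuna [2, Lemma 2] uses it in nearly the present form for a fixed product of orthogonal projections. Compactness arguments for matrix products are also standard; see, for example, [10].

The simplification comes from comparing the zeros of $g$ and $d$ on all of $\mathcal K^{T+1}$. Open-loop and closed-loop trajectories then need to be compared only when they coincide, and necessity comes together with sufficiency. The argument does not use reachability. It gives no formula for $q$ in terms of $\varepsilon_{\rm o}$.

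The weak notion is adequate in two common situations.

**Corollary 1.** *Assume the hypotheses of Theorem 1.*

*(a) If $\mathcal L(k)$ takes finitely many values, then weak uniform observability is equivalent to uniform state consensus, and to exponential state consensus.*

*(b) If $\mathcal L(k)$ is periodic, then weak uniform observability is equivalent to state consensus.*

*Proof:* (a) For each $T$, the numbers $g(w_k)$ take finitely many values. So weak and strong uniform observability coincide, and Theorem 1 applies.

(b) Sufficiency follows from (a). Conversely, suppose that consensus holds and that the period is $p$. Choose $r\ge1$ with $\|\Phi(rp,0)\|_X<1$. Any $(r+1)p$ consecutive steps contain $rp$ consecutive steps starting at a multiple of $p$, and the remaining steps do not increase the norm. Thus (11) holds with $T+1=(r+1)p$, and (i) follows. $\Box$

**Example 1.** We show that both directions of [5, Theorem 1] fail for general graphs. Take $N=2$, $\overline\mu=1$, $\mu=\tfrac12$, $X=I$ and

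$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad F=\begin{bmatrix}0&1\end{bmatrix},\quad \mathcal L(k)=a_k\begin{bmatrix}1&-1\\-1&1\end{bmatrix},$$

where $0\le a_k\le\frac12$. All hypotheses of Theorem 1 hold, and $\widehat{\mathcal L}(k)=2a_k$. Let $P_k=A^kF'FA^k$, which is $\mathrm{diag}(0,1)$ for even $k$ and $\mathrm{diag}(1,0)$ for odd $k$. The vector $z(k)=A^k\widehat x(k)$ has the same norm as $\widehat x(k)$, and

$$z(k+1)=(I-a_kP_k)z(k),\qquad O(k,T)=4\sum_{j=k}^{k+T}a_j^2P_j.$$

*Weak uniform observability without consensus.* Let $a_k=(k+2)^{-2}$. Then $O(k,1)>0$ for every $k$. However, $\prod_{k\ge0}(1-a_k)=\frac12$, so $\|\widehat x(k)\|\ge\frac12\|\widehat x(0)\|$ for all $k$.

*Consensus without weak uniform observability.* Let $a_k=\frac12$ if $k$ is even or a perfect square, and $a_k=0$ otherwise. Each coordinate of $z$ is halved infinitely often, so consensus holds, in fact from every initial time. The gaps between odd squares are unbounded. Hence for every $T$ some interval $[k,k+T]$ contains no odd square, and the corresponding $O(k,T)$ is singular.

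In both cases the graph is connected at every even time, so it is also uniformly connected in the sense of [5].

**Remark 3.** The equality of the zero sets shows what weak uniform observability means: for some $T$, $\|\Phi(k+T+1,k)\|_X<1$ for every $k$. These norms may tend to one. The sufficiency argument in [5] overlooks this when it passes from strict inequalities on all windows to a gain below one. The necessity argument in [5] assumes that one starting time is unobservable for all window lengths, whereas the starting time may depend on the length.

## IV. Neutrally Unstable MAS

When $A$ has nontrivial Jordan blocks, the design in [5] starts from numbers $\gamma>1$ and $\varepsilon_\gamma>0$ and a matrix $X>0$ satisfying

$$X=A'X(I+\theta BB'X)^{-1}A+\varepsilon_\gamma I,\qquad B'XB<\gamma^2I, \tag{12}$$

where $\theta=1-\gamma^{-2}$. The gain is

$$F=(I+\theta B'XB)^{-1}B'XA. \tag{13}$$

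As in [5, Theorem 2], these data are part of the hypothesis. The counterpart of Lemma 1 comes from the completion of squares familiar in $\mathcal H_\infty$ control [11].

**Lemma 2.** *Under (12) and (13), every $L\in\mathcal K$ and every $\xi$ satisfy, with $y=\widehat F\xi$,*

$$\|M(L)\xi\|_X^2\le\|\xi\|_X^2-\varepsilon_\gamma\|\xi\|^2+\gamma^2\left(\theta\|y\|^2-c\,\|L_my\|^2\right). \tag{14}$$

*Proof:* Put $R=\widehat B'\widehat X\widehat B$. Equation (13) gives $\widehat B'\widehat X\widehat A=(I+\theta R)\widehat F$. The identity

$$(I+\theta BB'X)^{-1}=I-\theta B(I+\theta B'XB)^{-1}B'X$$

turns (12) into $\widehat A'\widehat X\widehat A-\widehat X+\varepsilon_\gamma I=\theta\widehat F'(I+\theta R)\widehat F$. Hence, with $u=-\mu L_my$,

$$\begin{aligned}
\|\widehat A\xi+\widehat Bu\|_X^2-\|\xi\|_X^2+\varepsilon_\gamma\|\xi\|^2
&=\theta y'(I+\theta R)y+2u'(I+\theta R)y+u'Ru\\
&=\theta\|y\|^2+2u'y+(u+\theta y)'R(u+\theta y)\\
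&\le\gamma^2\left(\theta\|y\|^2+2u'y+\|u\|^2\right).
\end{aligned}$$

The last step uses $R\le\gamma^2I$ and $1+\gamma^2\theta=\gamma^2$. Now apply (6). $\Box$

The next statement contains [5, Theorem 2], which needs no correction.

**Theorem 2.** *Let Assumptions (A) and (L) hold, and let $F$ be given by (12) and (13). Let $T_{\rm c}>0$ be an integer, and let $\epsilon>0$ satisfy $\gamma^2[1-\epsilon\mu(\overline\mu-\mu)]\le1$. Suppose that the output $\widehat y(k)=\widehat F\widehat x(k)$ of a solution of (4) satisfies*

$$\sum_{j=k}^{k+T_{\rm c}}\|\widehat{\mathcal L}_m(j)\widehat y(j)\|^2\ge\epsilon\sum_{j=k}^{k+T_{\rm c}}\|\widehat y(j)\|^2\qquad\forall k\ge0. \tag{15}$$

*Then this solution tends to zero geometrically. In particular, if (15) holds for every initial state, the MAS achieves state consensus.*

*Proof:* The condition on $\epsilon$ says that $\theta\le c\epsilon$. Sum (14) along the solution from time $k$ to time $k+T_{\rm c}$. By (15), the terms multiplied by $\gamma^2$ have a nonpositive sum. Therefore, for every $k\ge0$,

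$$\|\widehat x(k+T_{\rm c}+1)\|_X^2\le\|\widehat x(k)\|_X^2-\varepsilon_\gamma\|\widehat x(k)\|^2\le\left(1-\frac{\varepsilon_\gamma}{\|X\|}\right)\|\widehat x(k)\|_X^2.$$

This gives geometric decay. $\Box$

## V. Conclusion

For neutrally stable agents with the gain and Laplacian inequality of [5], uniform state consensus is equivalent to strong uniform observability. The proof rests on two facts: a window of graphs fails to contract the disagreement exactly when it is unobservable, and the admissible windows form a compact set. The equivalence between plain consensus and weak uniform observability is false in general, but holds for periodic graphs. For neutrally unstable agents, the sufficient condition of [5] follows by summing one energy inequality over a window.

## References

[1] A. Jadbabaie, J. Lin and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Trans. Automat. Control*, vol. 48, no. 6, pp. 988–1001, 2003.

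[2] S. E. Tuna, "Synchronizing discrete-time neutrally stable linear systems via partial-state coupling," arXiv:0801.2945, 2008.

[3] J. Huang, "The consensus for discrete-time linear multi-agent systems under directed switching networks," *IEEE Trans. Automat. Control*, vol. 62, no. 8, pp. 4086–4092, 2017.

[4] T.-C. Lee, W. Xia, Y. Su and J. Huang, "Exponential consensus of discrete-time systems based on a novel Krasovskii–LaSalle theorem under directed switching networks," *Automatica*, vol. 97, 2018.

[5] J.-L. Zhang, X. Chen and G. Gu, "State consensus for discrete-time multi-agent systems over time-varying graphs," arXiv:1710.03398, 2017.

[6] J.-L. Zhang, X. Chen and G. Gu, "State consensus for discrete-time multiagent systems over time-varying graphs," *IEEE Trans. Automat. Control*, vol. 66, no. 1, pp. 346–353, 2021.

[7] B. D. O. Anderson, "Exponential stability of linear equations arising in adaptive identification," *IEEE Trans. Automat. Control*, vol. 22, no. 1, pp. 83–88, 1977.

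[8] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, no. 1, pp. 20–32, 1981.

[9] B. D. O. Anderson, G. Shi and J. Trumpf, "Convergence and state reconstruction of time-varying multi-agent systems from complete observability theory," arXiv:1512.06244, 2015.

[10] C. W. Wu, "On some properties of contracting matrices," arXiv:math/0604457, 2006.

[11] M. Green and D. J. N. Limebeer, *Linear Robust Control*, Prentice Hall, 1995.
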